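# Memory and dwell-time limits for online control of unknown switched linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online data-driven controllers can stabilize a discrete-time system that switches among unknown controllable linear modes, if the switching is slow enough for the plant at hand. We ask which dwell times $\tau$ work for all plants with $n$ states and $m$ inputs, and at what cost. We first consider noise-free data and semialgebraic controllers, a class that includes sliding-window semidefinite programs. For $n+1\le\tau\le2n$, a time-invariant controller of this class that stabilizes every plant with $M$ modes must store at least $(2n+1-\tau)(M-n)-n-1$ real numbers, and $O(n^2M)$ numbers suffice. For $\tau\ge2n+1$ the required memory is bounded independently of $M$, and for $\tau\le n$ two modes defeat every controller. We then consider arbitrary deterministic controllers that know a compact set of controllable modes containing the true ones. Stability bounds independent of the number of modes are attainable for every such set exactly when $\tau\ge2n+\max\{1,m-1\}$.

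## 1 Introduction

A controllable linear system is determined by one sufficiently rich trajectory [16], and stabilizing gains can be computed directly from it [4]. When the plant switches between modes, the data become obsolete and must be renewed in closed loop. Learning and control then compete for the time between two switches.

Rotulo, De Persis and Tesi [13] treat this problem with both the modes and the switching signal unknown. Their controller stores the last $T\ge2(mn+m+n)-1$ samples, solves a semidefinite program (SDP) on them, and adds a small probing signal. It is exponentially stabilizing above a dwell time that exceeds $T$ and grows without bound with the norms of the modes. Neither its memory nor its stability bound depends on the *number* of modes.

Later work covers noisy data, either with the same window [10] or with prior data from every mode and online mode detection [5]. These results also give sufficient conditions involving constants of the plant. For a single mode, identification is possible in the minimal number $n+m$ of steps [15], and this extends to stabilizable systems [6].

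More is understood when the modes are known. Pole placement under dwell-time conditions is studied in [3], and adaptive stabilizability under hidden Markov switching is characterized in [17]. Under arbitrary switching, [12] characterizes fixed-time stabilizability, and [1] shows that controller memory is unnecessary. For unknown modes, we know of no published lower bound on memory and no exact plant-independent dwell time.

*Our contribution*

We determine how far the dwell time can be lowered before each of the two features of [13] is lost.

(i) *Memory.* Consider noise-free data and a semialgebraic controller that must stabilize every plant with $M$ controllable modes. For $n+1\le\tau\le2n$, its least possible order grows linearly with $M$. Asymptotically, at least $2n+1-\tau$ real numbers are needed per mode. Thus no fixed window and no fixed SDP works for all $M$ in this range. Bounded order suffices above the range, and below it the task is impossible.

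(ii) *Uniform bounds.* Consider deterministic controllers designed for a known compact set of controllable modes. The least dwell time that permits a bound independent of the number of modes, for every such set, is $2n+\max\{1,m-1\}$. It is attained with hidden switching instants and bounded process disturbances. For $m\ge2$ it is one less than the $n+m$ steps of identification followed by $n$ deadbeat steps.

Several tools come from earlier work. The excitation argument is that of [15], and the search over controller parameters follows the idea of [11]. Defeating a parametrized family with generic points goes back to [7,14]. Choosing a plant along directions that a deterministic controller has not explored is a device also used in [2].

Section 2 states the problem. Section 3 constructs the controllers, and Section 4 proves the lower bounds. Section 5 gives two illustrations and Section 6 concludes. All lemmas are proved in the Appendix.

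## 2 Preliminaries and problem statement

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and induced norms, $e_i$ for the standard unit vectors, and $[k,l]$ for an interval of integers. Put $p:=n+m$.

A *mode* is a matrix $\Theta=[A\ B]\in\mathbb R^{n\times p}$, and its *input rank* is $\operatorname{rank}B$. Single-input modes are written $\theta=[A\ b]$. The *regressor* at time $k$ is $z(k):=(x(k),u(k))$, and *sample* $k$ is the vector $(z(k),x(k+1))$. A mode *fits* this sample if $\Theta z(k)=x(k+1)$. Finally,
$$V(t,k):=\operatorname{span}\{z(t),\dots,z(k-1)\},\qquad V(k,k):=\{0\}.$$

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A map is semialgebraic if its graph is, and it need not be continuous. We use the following facts [18, Chs. 2 and 4].

- First-order formulas built from semialgebraic sets define semialgebraic sets.
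- Taking the closure preserves dimension, and taking a semialgebraic image does not increase it.
- For a semialgebraic map, the values whose fibres have dimension $l$ form a semialgebraic set $Y_l$. Its preimage has dimension $\dim Y_l+l$.

### 2.2 Identification and deadbeat control of linear systems

**Definition 1.** The input $u(k)$ is *exciting* if, for every $t\in[\max\{0,k-p+1\},k]$, either $z(k)\notin V(t,k)$ or $\{x(k)\}\times\mathbb R^m\subset V(t,k)$.

The spaces $V(t,k)$ are nested, so the inputs that are not exciting lie in one proper affine subspace of $\mathbb R^m$. The next lemma is a small variant of the argument in [15].

**Lemma 1.** *Let a controllable mode $\Theta$ fit the samples $t,\dots,k-1$, and let $E$ be a subspace of $\ker B$. If $V(t,k)+(\{0\}\times E)$ contains $\{x(k)\}\times\mathbb R^m$, then it equals $\mathbb R^p$.*

Hence, under exciting inputs, any $p$ consecutive samples fitted by a controllable mode have independent regressors and determine that mode.

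For a controllable $\Theta$ there is a *deadbeat gain* $K_\Theta$ such that [9]
$$J_\Theta:=A+BK_\Theta,\qquad J_\Theta^{\nu(\Theta)}=0,\qquad \nu(\Theta):=n+1-\operatorname{rank}B .$$
If the input rank is one, $J_\Theta$ is the only nilpotent matrix of the form $A+BK$.

For a controllable single-input mode, Ackermann's formula gives $K_\theta=-\psi_\theta^\top A^n$, where $\psi_\theta^\top[b\ Ab\ \cdots\ A^{n-1}b]=e_n^\top$. We define the *deadbeat error*
$$\ell_\theta(z):=u-K_\theta x=\psi_\theta^\top A^{n-1}\theta z . \tag{1}$$
Along every trajectory of $\theta$,
$$\psi_\theta^\top x(k+n)=\ell_\theta(z(k)). \tag{2}$$
Thus a deadbeat error is still visible $n$ steps later, whatever inputs are applied in between.

### 2.3 Problem formulation

The plant is
$$x(k+1)=A(k)x(k)+B(k)u(k),\qquad \Theta(k):=[A(k)\ B(k)]\in\mathcal K . \tag{3}$$

**Assumption 1.** The set $\mathcal K$ is finite or, where stated, compact. All its elements are controllable.

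A *switching instant* is a time $k\ge1$ with $\Theta(k)\ne\Theta(k-1)$. Let $\Omega_\tau(\mathcal K)$ be the set of mode sequences whose switching instants are at least $\tau$ apart.

The initial mode is unknown, and the first switch may occur at any time. This differs from [13], where the initial mode is learned offline and lasts a full dwell time. Under that convention, exact deadbeat control during the first interval would make our question trivial.

A *causal law* is any deterministic rule that computes $u(k)$ from $x(0),\dots,x(k)$. It *stabilizes $\mathcal K$ at dwell time $\tau$* if there are $\mu>0$ and $\lambda\in(0,1)$ such that
$$\|x(k)\|\le\mu\lambda^k\|x(0)\| \tag{4}$$
for all $k$, all $x(0)$ and all sequences in $\Omega_\tau(\mathcal K)$.

A *semialgebraic controller of order $d$* is a causal law of the form
$$\xi(k+1)=f_1(\xi(k),x(k),\varepsilon(k)),\qquad u(k)=f_2(\xi(k),x(k),\varepsilon(k)). \tag{5}$$
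Here $\xi(k)\in\mathbb R^d$ and the maps $f_1,f_2$ are semialgebraic. The value $\xi(0)$ and the auxiliary sequence $\varepsilon(k)\in\mathbb R^q$ are prescribed. The controller is *time-invariant* if $q=0$.

The scheme of [13] has this form with $d=T(n+m)$ and $q=m$. For this, ties and unsolvable instances of its SDP must be resolved by a semialgebraic rule. Its probing signal may be prescribed or computed semialgebraically from the window.

**Problem 1.** Estimate the least order $d^*(M,\tau)$ of a time-invariant semialgebraic controller that stabilizes every set of at most $M$ controllable modes at dwell time $\tau$. Also, find the least $\tau$ at which every compact set of controllable modes is stabilized by some causal law.

## 3 Online data-driven control

We begin with finite sets of modes, and first reduce them to a single input. For $s\ge1$, fill the entries of $F(s)\in\mathbb R^{m\times n}$ and $h(s)\in\mathbb R^m$ with the powers $s^{(n^2+1)^i}$, $i\in[0,mn+m-1]$. The substitution $u=F(s)x+h(s)v$ turns $\Theta$ into the *reduced mode*
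$$\theta(s):=[A+BF(s)\ \ Bh(s)].$$

**Lemma 2.** *There is a positive integer $\kappa=\kappa(n,m)$ such that, for every controllable $\Theta$ and all sufficiently large $s$, the mode $\theta(s)$ is controllable and $\|\theta(s)\|,\|K_{\theta(s)}\|\le s^\kappa$.*

The controller works in rounds of fixed length $L$ and keeps a counter $s$, initially $1$. If a round starts at $x=0$, it applies $u=0$. Otherwise it divides all signals by the norm of the state at the start of the round.

With this normalization, and with time counted from the start of the round, it applies
$$u(k)=F(s)x(k)+h(s)v(k),\qquad v(k)=K(k)x(k)+\delta\chi(k), \tag{6}$$
where
$$R:=s^\kappa,\qquad \delta:=\frac1{2L(2R^2)^L},\qquad |\chi(k)|\le1 .$$
The counter is increased by one after each round that ends with $\|x(L)\|>1/2$.

At each step, one of the two rules below may propose a single-input model $\hat\theta$. If $\hat\theta$ is controllable and $\|K_{\hat\theta}\|\le R$, we set $K(k)=K_{\hat\theta}$. In all other cases $K(k)=0$. Samples and excitation now refer to $(x,v)$, and the data are erased after each round.

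*Window rule.* Take $L=4n+1$. If the last $n+1$ regressors are independent, propose the model that fits their samples. Choose $\chi(k)\in\{0,1\}$ so that $v(k)$ is exciting.

*Library rule.* Take $L=4n\big(M(n+1)^2+n+1\big)$. Fix $\chi(0),\dots,\chi(L-1)$ algebraically independent over $\mathbb Q$, as almost every choice is. Keep $(n+1)M$ slots for samples, initially zero. At time $k\ge1$, look for the first choice of $n+1$ slots whose span contains sample $k-1$.

- If there is none, store the sample in an empty slot.
- If there is one and its span is the graph of a model $\hat\theta$, propose $\hat\theta$.

The stored samples of any one mode are linearly independent and lie in its graph. There are thus at most $n+1$ of them, and the slots suffice for $M$ modes.

**Theorem 1.** *For the noise-free system (3), both rules define time-invariant semialgebraic controllers.*

*(a) The window rule has order $(n+1)^2+3$. It stabilizes every finite set of controllable modes at dwell time $2n+1$.*

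*(b) The library rule has order $(n+1)(2n+1)M+n+4$. It stabilizes every set of at most $M$ controllable modes at dwell time $n+1$.*

**Proof.** Both controllers store the counter, a clock and the normalizing factor. The first also stores $n+1$ regressors. The second stores one regressor and the slots. All operations are semialgebraic, since $L$ and $\kappa$ are fixed.

Choose an integer $s^*$ such that the conclusion of Lemma 2 holds for all modes and all $s\ge s^*$. We show that every round with $s\ge s^*$ has the following property.

(P) During some $n$ consecutive steps, one reduced mode is active and $K(k)$ is its deadbeat gain.

This property suffices. It makes the product of the closed-loop matrices over the round vanish. Each of these matrices has norm at most $2R^2$, so $\|x(L)\|\le L(2R^2)^L\delta=1/2$. Hence the counter never exceeds $s^*$, and fewer than $s^*$ rounds fail to halve the state. The growth within a round is bounded by a constant depending only on $\mathcal K$ and $s^*$. This gives (4) with $\lambda=2^{-1/L}$.

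To verify (P), note that under dwell time at least $l$, any $2l-1$ consecutive steps contain $l$ consecutive steps of one mode.

(a) A round contains $2n+1$ consecutive steps of one mode. By Lemma 1, the window rule proposes that mode at the last $n$ of them.

(b) Let $\mathbb F_k$ be the field generated over $\mathbb Q$ by the entries of the reduced modes, the entries of $x(0)$, and $\chi(0),\dots,\chi(k-1)$. The gains are rational functions of the data, and $\delta$ is rational. Therefore the samples before time $k$ have entries in $\mathbb F_k$.

Call $k$ *exceptional* if sample $k$ is stored or $\chi(k)$ is algebraic over $\mathbb F_k$. The first event occurs at most $(n+1)M$ times. The transcendence degree of $\mathbb F_0$ is at most $Mn(n+1)+n$, and that of $\mathbb F_L$ is at least $L$. So the second event occurs at most $Mn(n+1)+n$ times. By the choice of $L$, some interval $[t,t+4n-1]$ in the round contains no exceptional time.

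On this interval the slots and the gains have entries in $\mathbb F_t$. Freeze the gains at their actual values. Then $z(k)$ is an affine function of $\chi(t),\dots,\chi(k)$ with coefficients in $\mathbb F_t$.

For $k\ge t+2n-1$ this function is onto $\mathbb R^{n+1}$. Indeed, $[t,k-1]$ contains $n$ consecutive steps of one controllable mode, after which every state is reachable. Later steps preserve this, because controllable modes have full row rank. The $\chi$'s of the interval are algebraically independent over $\mathbb F_t$. Hence no nonzero linear form over $\mathbb F_t$ vanishes at $z(k)$.

Now let $k\in[t+2n-1,t+4n-2]$, and let $\theta$ be active at $k$. Sample $k$ is not stored, so it lies in the span $W$ selected by the rule. Let $\varphi$ be a linear form over $\mathbb F_t$ that vanishes on $W$. The form $z\mapsto\varphi(z,\theta z)$ vanishes at $z(k)$, hence identically.

Such forms $\varphi$ define $W$, so $W$ contains the graph of $\theta$. The two are equal because $\dim W\le n+1$. Thus $\theta$ is proposed at time $k+1$. Finally, $[t+2n-1,t+4n-1]$ contains $n+1$ consecutive steps of one mode, which gives (P). ∎

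Theorem 1 gives no bound on $\mu$ that is independent of the number of modes. To obtain one, we pass to compact sets and put
$$\tau^*:=2n+\max\{1,m-1\}.$$

**Lemma 3.** *Let $\mathcal K$ be a compact set of controllable modes. There is a causal law such that, for every unit vector $x(0)$ and every sequence in $\Omega_{\tau^*}(\mathcal K)$, we have $\|x(k)\|<1/2$ for some $k\le8\tau^*$.*

For $m\ge2$, this law first forces the switching to be periodic and then finds its phase. It saves the last step by using one large input both to find an effective input direction and as an identification sample.

The law relies on exact rank tests, and its inputs have no evident bound. The next lemma removes both defects. Consider
$$x(k+1)=\Theta(k)z(k)+w(k). \tag{7}$$
We give $\Omega:=\Omega_\tau(\mathcal K)$ the product topology. It is shift-invariant, and it is compact because violating the dwell time is an open condition.

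**Lemma 4.** *Let $S\subset\mathbb R^n\times\Omega$ be compact. Suppose that, with $w=0$, a causal law achieves $\|x(k)\|<1/2$ for some $k\le l$ from every element of $S$. Then there are $\eta>0$, an open set $O\supset S$ and a causal law with finitely many input values that achieves the same from every element of $O$, whenever $\sup_k\|w(k)\|\le\eta$.*

**Theorem 2.** *For every compact set $\mathcal K$ of controllable modes, there are a causal law and constants $\mu,\gamma>0$, $\lambda\in(0,1)$ such that the solutions of (7) satisfy*
$$\|x(k)\|\le\mu\lambda^k\|x(0)\|+\gamma\sup_t\|w(t)\|$$
*for all initial states, all bounded disturbances and all sequences in $\Omega_{\tau^*}(\mathcal K)$.*

**Proof.** Apply Lemmas 3 and 4 to $S=\{\|x\|=1\}\times\Omega$. Run the resulting law in rounds, scaled by the norm $a$ of the state at the start of the round. End the round when the norm falls below $a/2$, or after $8\tau^*$ steps. If $a=0$, apply zero input for one step.

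Let $\bar w:=\sup_t\|w(t)\|$. The normalized inputs take finitely many values, so $\|x\|\le C(a+\bar w)$ throughout a round, for some constant $C$. If $\bar w\le\eta a$, the round halves the norm. Otherwise it ends with $\|x\|\le C(1+1/\eta)\bar w$. Iterating gives the claim with $\lambda=2^{-1/(8\tau^*)}$. ∎

## 4 Instability analysis

Both lower bounds rest on one observation about single-input modes. Let $n+1\le\tau\le2n$ and put
$$j:=2n+1-\tau .$$
To make $x(\tau)$ small, a controller needs small deadbeat errors at the $j$ times $\tau-n,\dots,n$. At those times it has seen at most $n$ samples, which do not determine the mode.

Fix a causal law and an initial state, and let $z(0),z(1),\dots$ be the closed-loop trajectory under a mode $\theta$. Define
$$\mathcal A:=\{\theta':\theta'z(t)=\theta z(t),\ t\in[0,n-1]\},\qquad 
G(\theta'):=\big(\ell_{\theta'}(z(t))\big)_{t=\tau-n}^{n}\in\mathbb R^j . \tag{8}$$
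All modes in the affine space $\mathcal A$ produce the same $z(0),\dots,z(n)$. A *regular zero* is a controllable $\theta'\in\mathcal A$ at which $G$ vanishes and the derivative of $G|_{\mathcal A}$ has rank $j$.

**Lemma 5.** *Let $\theta$ be a controllable single-input mode and let $c_0,r>0$. There is $c>0$ such that the following hold for every causal law and every $x(0)\ne0$ with $|\ell_\theta(z(0))|\ge c_0\|x(0)\|$.*

*(a) If $\|x(\tau)\|<c\|x(0)\|$ under $\theta$, then there is a regular zero within distance $r$ of $\theta$.*

*(b) Some $\theta'\in\mathcal A$ within distance $r$ of $\theta$ gives $\|x(2n)\|\ge c\|x(0)\|$.*

The constant $c$ does not depend on the law, so arbitrarily large inputs are covered. By (a), each mode that the controller nearly cancels imposes $j$ conditions on its memory. Counting these conditions gives our main result.

**Theorem 3.** *Let $n+1\le\tau\le2n$, and consider a semialgebraic controller (5) with*
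$$d+(n+1)(q+1)<(2n+1-\tau)(M-n). \tag{9}$$
*For almost every $M$-tuple of single-input modes $\theta_i=[A_i\ b_i]$, there is $c>0$ with the following property. For any $\rho>0$, let $\mathcal K$ consist of the controllable modes $\rho[A_i\ \ b_ie_1^\top]$. For every $\xi(0)$, every auxiliary sequence and every $x(0)\ne0$, some mode sequence that switches only at multiples of $\tau$ gives*
$$\|x(l\tau)\|\ge(c\rho^\tau)^l\|x(0)\|,\qquad l\ge0 .$$
*In particular, the state diverges when $\rho$ is large.*

**Proof.** We first bound the dimension of the set of regular zeros. We then choose the modes, and finally the switching.

Consider a block of $\tau$ steps with mode $\rho[A\ \ be_1^\top]$, and count time from its start. The signals $\rho^{-t}x(t)$ and $\rho^{-t}u_1(t)$ form a trajectory of $\theta=[A\ b]$ under a causal law. Its regressors $z(0),\dots,z(n)$ are semialgebraic functions of $\theta$ and of
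$$\pi:=\big(\xi(0),x(0),\varepsilon(0),\dots,\varepsilon(n),\rho\big)\in\mathbb R^D,\qquad D:=d+(n+1)(q+1).$$

Put $N:=n(n+1)$. For fixed $\pi$, the spaces $\mathcal A$ in (8) are the fibres of the map $\theta\mapsto(x(1),\dots,x(n))$ on $\mathbb R^N$. Each fibre has its own map $G$. Let $Z_\pi$ be the set of all regular zeros in all fibres. The set $\{(\theta,\pi):\theta\in Z_\pi\}$ is semialgebraic.

In a fibre of dimension $l$, the regular zeros form a manifold of dimension $l-j$, or there are none. The values with fibres of dimension $l$ form a set of dimension at most $N-l$. Hence $\dim Z_\pi\le N-j$.

It follows from (9) that the semialgebraic set
$$I:=\bigcup_\pi (Z_\pi)^{M-n}\subset(\mathbb R^N)^{M-n}$$
satisfies
$$\dim I\le D+(M-n)(N-j)<(M-n)N .$$
Its closure therefore has measure zero.

Consequently, almost every tuple $(\theta_1,\dots,\theta_M)$ consists of controllable modes and has two further properties:

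1. No subtuple of length $M-n$ lies in the closure of $I$.
2. Any $n+1$ of the linear forms $\ell_{\theta_i}$ are independent.

For the second property, note that every row vector is the deadbeat gain of some mode. The relevant determinants are therefore nonzero rational functions of the tuple.

Fix such a tuple. By the first property there is $r>0$ such that, for every $\pi$, any $M-n$ of the modes include one at distance greater than $r$ from $Z_\pi$. By the second there is $c_0>0$ such that, for every $z\ne0$, at most $n$ indices satisfy $|\ell_{\theta_i}(z)|<c_0\|z\|$. Let $c$ be the least of the constants that Lemma 5 gives for $\theta_1,\dots,\theta_M$. It does not depend on $\pi$, and in particular not on $\rho$.

At the start of a block, $\pi$ and $z(0)$ are determined before the mode is chosen. At least $M-n$ indices satisfy $|\ell_{\theta_i}(z(0))|\ge c_0\|x(0)\|$. For one of them, $\theta_i$ is at distance greater than $r$ from $Z_\pi$. Choose this mode. By Lemma 5(a), the unscaled state satisfies $\|x(\tau)\|\ge c\rho^\tau\|x(0)\|$. Repeating the choice in every block proves the theorem. ∎

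**Corollary 1.** *Let $M\ge2$. If $\tau\le n$, then $d^*(M,\tau)=\infty$. If $\tau\ge2n+1$, then $d^*(M,\tau)\le(n+1)^2+3$. In the remaining range,*
$$(2n+1-\tau)(M-n)-n-1\ \le\ d^*(M,\tau)\ \le\ (n+1)(2n+1)M+n+4 .$$

**Proof.** Theorems 1 and 3 give all but the first claim. For that claim, take the two controllable modes
$$x(k+1)=\big(x_2(k),\dots,x_n(k),\ \pm2x_1(k)+u_1(k)\big).$$
Then $x_1(k+n)=\pm2x_1(k)+u_1(k)$, with the sign that is active at time $k$. At each multiple $k$ of $n$, choose the sign so that $|x_1(k+n)|\ge2|x_1(k)|$, and hold it for $n$ steps. This defeats every causal law. ∎

**Remark 1.** Theorem 3 places no bound on the degrees or the size of the formulas in (5). It also applies when the possible switching instants are announced, since $\varepsilon$ can carry a clock. The modes and the scale $\rho$ depend on the controller, so the theorem concerns controllers intended for all plants. This is why it is compatible with [1], where the modes are known.

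We next show that the dwell time in Theorem 2 cannot be lowered, whatever the memory.

**Theorem 4.** *Let $\tau=\tau^*-1$. There is a compact set $\mathcal K$ of controllable modes with the following property. For every causal law and every $x(0)\ne0$, some mode sequence that switches only at multiples of $\tau$ gives $\|x(l\tau)\|\ge2^l\|x(0)\|$ for all $l\ge0$. In particular, every law has overshoot at least $2^M$ on some subset of $\mathcal K$ with at most $M$ elements.*

**Proof.** It suffices to find a compact set $\mathcal K_0$ of controllable modes and $c>0$ such that, for every law and every $x(0)\neq0$, one fixed mode in $\mathcal K_0$ gives $\|x(\tau)\|\ge c\|x(0)\|$. We then take $\mathcal K=\rho\mathcal K_0$ with $c\rho^\tau\ge2$, and rescale each block as in the proof of Theorem 3.

Let $m=1$, so that $\tau=2n$. Take $n+1$ controllable modes with independent forms $\ell_{\theta_i}$. There is $c_0>0$ such that $\max_i|\ell_{\theta_i}(z)|\ge c_0\|z\|$ for all $z$. By Lemma 5(b), a union of small closed balls around these modes serves as $\mathcal K_0$.

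Let $m\ge2$, so that $\tau=2n+m-2$. Take $\theta=[A\ b]$ with $A$ the cyclic shift and $b=e_n$. This mode is controllable, and $A\bar x=\bar x$ for some unit vector $\bar x$. Since $A+bK_\theta$ is nilpotent, $c_0:=|K_\theta\bar x|$ is positive. Choose $r$ so that all modes within distance $r$ of $\theta$ are controllable, and put
$$\mathcal K_0:=\big\{[QA'Q^\top\ \ Qb'g^\top]:\ \|[A'\ b']-\theta\|\le r,\ Q^\top Q=I_n,\ g\in\mathbb R^m,\ \|g\|=1\big\}.$$

After an orthogonal change of coordinates and a scaling, we may assume $x(0)=\bar x$. Let $u(0),\dots,u(m-2)$ be the inputs that the law would apply if the state remained at $\bar x$. Choose a unit vector $g$ orthogonal to all of them.

Given this history, the scalar input $g^\top u$ follows a causal law from time $m-2$ on, with first regressor $(\bar x,0)$. Lemma 5(b) provides $\theta'=[A'\ b']$ under which the norm is at least $c$ after $2n$ further steps. Since $\theta'\in\mathcal A$, we have $A'\bar x=\bar x$. The mode $[A'\ \ b'g^\top]$ therefore produces the assumed history, and it gives $\|x(2n+m-2)\|\ge c$. ∎

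**Remark 2.** As in [13], stability is required for every admissible switching signal. Our lower bounds apply to each realization of a random probing signal, with the switching allowed to depend on that realization. They do not cover switching chosen independently of it.

## 5 Case studies

### 5.1 Two states and two inputs

The flight control example of [13] has $n=m=2$ and $T=15$, so the analysis there requires a dwell time above $15$. For these dimensions, Theorem 1 gives one controller of order $12$ that stabilizes every finite set of controllable modes at dwell time $5$. For two modes, order $36$ suffices at dwell time $3$.

Now consider any controller (5) that stores a window of $15$ samples and uses a two-dimensional probing signal. The left side of (9) is $69$. Such a controller fails on some plant with $72$ modes at dwell time $4$, and on some plant with $37$ modes at dwell time $3$.

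### 5.2 One state and two inputs

This case shows the step saved in Lemma 3. Let $x(k+1)=ax(k)+b^\top u(k)$ with $|a|\le R$ and $\|b\|\ge1/R$, and suppose the mode has just become active. Identifying it takes three steps, yet three steps also suffice to reach the origin.

First apply $u=3R^2xe_1$. If $|x(1)/x(0)|>R$, then $b_1\ne0$. Otherwise $|b_1|<1/R$, so $b_2\ne0$. At the second step, keep the same feedback except for the gain of the channel now known to be effective. Unless the state is already zero, the two observed ratios $x(k+1)/x(k)$ differ. Linear interpolation then gives a deadbeat gain for the third step.

## 6 Conclusions

For noise-free plants with $M$ unknown controllable modes, stabilization is always possible at dwell time $n+1$, and not always below it. Up to dwell time $2n$, a semialgebraic controller intended for all such plants needs memory proportional to $M$. For deterministic laws on known compact sets, bounds independent of $M$ are always available exactly from dwell time $2n+\max\{1,m-1\}$ on.

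We have not determined the exact memory per mode, which lies asymptotically between $2n+1-\tau$ and $(n+1)(2n+1)$. Our constructions establish attainability and may have very large transients. Those of Theorem 1 use exact arithmetic, and the disturbance gain in Theorem 2 comes from compactness, without an explicit estimate.

## A Appendix

*Proof of Lemma 1*

Call the subspace $W$. It contains $\{0\}\times\mathbb R^m$. Hence $W=X\times\mathbb R^m$, where $X=\operatorname{span}\{x(t),\dots,x(k-1)\}$, and $x(k)\in X$. Then
$$AX+\operatorname{im}B=\Theta W=\operatorname{span}\{x(t+1),\dots,x(k)\}\subset X .$$
Controllability gives $X=\mathbb R^n$. ∎

*Proof of Lemma 2*

Heymann's lemma [8] states that, for controllable $(A,B)$, the pair $(A+BF,Bh)$ is controllable for some $F$ and $h$. Its controllability determinant is thus a nonzero polynomial in $(F,h)$, of degree at most $n(n+1)/2\le n^2$. Our substitution sends distinct monomials of this polynomial to distinct powers of $s$. The determinant is therefore a nonzero polynomial in $s$.

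By Ackermann's formula, the entries of $K_{\theta(s)}$ are polynomials in $s$ divided by this determinant. The degrees of these polynomials, and of the entries of $\theta(s)$, are bounded in terms of $n$ and $m$. Any larger integer $\kappa$ works. ∎

*Proof of Lemma 3*

Write $\tau=\tau^*$ and call the event $\|x(k)\|<1/2$ *success*. Choose $R$ such that $\|A\|\le R$ and $1/R\le\|B\|\le R$ on $\mathcal K$.

For $\Theta\in\mathcal K$, put $\delta_\Theta:=\big(2\sum_{i=0}^{n-1}\|J_\Theta^i\|\big)^{-1}$. Call $u(k)$ a *$\Theta$-move* if
$$\|\Theta z(k)-J_\Theta x(k)\|<\delta_\Theta .$$
The $\Theta$-moves form a nonempty open set that is invariant under translation by $\ker B$. Any $\nu(\Theta)$ consecutive $\Theta$-moves give success if $\Theta$ fits their samples.

The *basic rule* is as follows. Suppose the last $p$ regressors are independent and their samples are fitted by $\hat\Theta=[\hat A\ \hat B]\in\mathcal K$. Then apply an exciting $\hat\Theta$-move that also satisfies Definition 1 with $V(t,k)+(\{0\}\times\ker\hat B)$ in place of $V(t,k)$. This is possible because only two proper affine subspaces are excluded. In all other cases, apply any exciting input.

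By Lemma 1, the basic rule has the following property.

(F) If some $\Theta\in\mathcal K$ fits $p+\nu(\Theta)$ consecutive samples, success occurs by the end of them.

For $m=1$ we have $\tau=p+n$, so (F) gives success within $2\tau-1$ steps.

From now on let $m\ge2$, so that $\tau=p+n-1$. At each point we assume that success has not yet occurred. In particular, all states are nonzero. A sequence in $\Omega_\tau(\mathcal K)$ is *consistent* if it fits all samples so far.

*Stage 1: forcing periodic switching.* Use the basic rule on $[0,3\tau-1]$. By (F), a consistent sequence cannot have held a mode for $\tau+1$ steps. It has therefore switched at some $\phi\in[1,\tau]$ and every $\tau$ steps thereafter. Call $\phi$ its *phase*, and let $\Phi$ be the set of phases of the sequences consistent at time $3\tau$.

Distinct elements of $\Phi$ are at distance at least $n$ modulo $\tau$. Otherwise two consistent sequences would have switching instants $t<t'\le2\tau$ with $t'-t\le n-1$. The modes that start there both fit the samples in $[t',t+\tau-1]$, of which there are at least $p$. So these modes coincide and fit $\tau+1$ consecutive samples, contradicting (F).

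*Stage 2: finding the phase.* Put $\zeta(k):=(x(k),x(k+1))$. Under a mode of input rank one, these vectors lie in
$$\Gamma_\Theta:=\{(x,Ax+Bu):x\in\mathbb R^n,\ u\in\mathbb R^m\}.$$
This space has dimension $n+1$. It determines $J_\Theta$, which is the only nilpotent matrix whose graph it contains.

From time $3\tau$ on, use the basic rule with one exception. Suppose that

- $k\equiv\phi+p-1\pmod\tau$ for some $\phi\in\Phi$;
- the vectors $\zeta(k-p+1),\dots,\zeta(k-1)$ span a space of dimension $n+1$;
- some mode in $\mathcal K$ of input rank one fits the last $p-1$ samples.

All such modes have the same $\Gamma_\Theta$, hence the same $J_\Theta=J$ and $\delta_\Theta=\delta$. Write $(x(k),Jx(k))=\sum_i c_i\zeta(i)$, summing over these $p-1$ times. Every input at distance less than $\delta/R$ from $\sum_ic_iu(i)$ is a move for all such modes. Apply an exciting one.

The exception does not remove the moves needed for (F). Let $\Theta$ start at a switching instant $t$ of a consistent sequence, with $t$ congruent to its phase. Consider $k=t+p-1+i$, where $1\le i\le\nu(\Theta)$. By the separation of phases, the exception can apply only if $i=n$. In that case $\Theta$ has input rank one and fits the last $p-1$ samples, so the input is still a $\Theta$-move.

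By induction, every consistent sequence continues to switch every $\tau$ steps. Moreover, each mode that completes such an interval has input rank one, since otherwise $p+\nu(\Theta)\le\tau$.

Now take a sequence consistent at time $6\tau$, and let $\Theta$ start at one of its switching instants $t\in[3\tau,5\tau]$. Put $a:=t+p-1$. We claim that
$$\dim\operatorname{span}\{\zeta(t),\dots,\zeta(a-1)\}\le n, \tag{A.1}$$
$$\dim\operatorname{span}\{\zeta(a-1),\dots,\zeta(a+n-1)\}=n+1. \tag{A.2}$$

If (A.1) failed, the exception would apply at time $a$. The $n$ inputs at times $a,\dots,t+\tau-1$ would then be $\Theta$-moves and would give success. This proves (A.1).

The regressors $z(t),\dots,z(a)$ form a basis, so $\zeta(t),\dots,\zeta(a)$ span $\Gamma_\Theta$. Together with (A.1) and $\zeta(a-1)\neq0$, this shows that $\zeta(a-1)$ and $\zeta(a)$ are independent. At times $a+1,\dots,a+n-1$ the basic rule is used with $\hat\Theta=\Theta$. The map $z\mapsto(x,\Theta z)$ has kernel $\{0\}\times\ker B$. By Lemma 1 with $E=\ker B$, each of these steps raises the dimension by one. This proves (A.2).

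Suppose two sequences consistent at time $6\tau$ have different phases. After exchanging them if necessary, they have switching instants $t\in[3\tau,4\tau-1]$ and $t'$ with
$$n\le t'-t\le\lfloor\tau/2\rfloor\le p-2 .$$
Then $[a-1,a+n-1]\subset[t',t'+p-2]$. So (A.2) for the first sequence contradicts (A.1) for the second. The phase is therefore known at time $6\tau$.

*Stage 3: reaching the origin.* Continue Stage 2 until the time $t\in[6\tau,7\tau-1]$ congruent to the phase. The mode $\Theta^-$ of the preceding interval is known and has input rank one. Since $m\ge2$, there are arbitrarily large $\Theta^-$-moves.

Put $H:=3R^2\sqrt m$. Starting at $t$, apply mutually orthogonal *test inputs* with $\|u(k)\|\ge H\|x(k)\|$, the first of which is a $\Theta^-$-move. If $\Theta^-$ is still active at $t$, this is its $n$-th consecutive move and gives success. We may thus assume that a new mode $[A\ B]$ is active on $[t,t+\tau-1]$.

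If a test gives $\|x(k+1)\|>R\|x(k)\|$, stop testing and put $h:=u(k)$. Then $Bh\ne0$. If none of the first $m-1$ tests does so, stop and take $h\ne0$ orthogonal to all of them. Each test then satisfies $\|Bu(k)\|\le(2R/H)\|u(k)\|$. Again $Bh\ne0$, since otherwise $\|B\|\le2R\sqrt m/H<1/R$.

Let $(x',u')$ be the regressor of the last test and put $F:=u'x'^\top/\|x'\|^2$. Now use inputs $u=Fx+hv$. The last test is already a sample of the single-input mode $[A+BF\ \ Bh]$, with $v=0$. Starting from that sample, choose $v$ to enlarge the span of the vectors $(x,v)$ for as long as possible. This takes at most $n$ further steps.

Suppose the span becomes $\mathbb R^{n+1}$ and the single-input mode so identified is controllable. Then $n$ deadbeat steps reach the origin. The total since time $t$ is at most $(m-1)+n+n=\tau$.

Otherwise, by Lemma 1, the single-input mode is uncontrollable. This forces $\operatorname{rank}B\ge2$, because for input rank one we would have $\operatorname{im}(Bh)=\operatorname{im}B$.

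In this case, note that all regressors since time $t$ are independent. Those from the last test on are independent by construction, and their inputs lie in $\operatorname{span}\{u',h\}$. The earlier test inputs are nonzero, orthogonal to this span, and orthogonal to each other. By Lemma 1, we can continue until there are $p$ independent regressors, which identify $[A\ B]$. At most $n-1$ deadbeat steps then reach the origin, for a total of at most $p+n-1=\tau$.

In both cases success occurs by time $t+\tau\le8\tau$. ∎

*Proof of Lemma 4*

We use induction on $l$. The open set $\{\|x\|<1/2\}\times\Omega$ needs no control. This settles $l=0$, and for $l\ge1$ it lets us assume that $\|x\|\ge1/2$ on $S$.

For each state $x$ occurring in $S$, let $S_x$ be the part of $S$ with that state, and let $u_x$ be the first input of the given law. Apply one step with input $u_x$ and shift the mode sequence. This maps $S_x$ onto a compact set that satisfies the hypothesis with $l-1$. Induction provides an open neighbourhood $O'_x$ of this set, a disturbance margin and a law.

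By continuity and compactness, there are an open set $O_x\supset S_x$ and a margin $\eta_x>0$, no larger than the previous one, such that the input $u_x$ maps $O_x$ into $O_x'$ whenever $\|w\|\le\eta_x$. Since $S\setminus O_x$ is compact, there is $r_x>0$ such that every element of $S$ with state at distance at most $r_x$ from $x$ lies in $O_x$.

Cover the states occurring in $S$ by finitely many open balls, with centres $x_i$ and radii $r_{x_i}$. Let $O$ consist of the pairs $(x,\omega)$ such that $x$ lies in one of these balls, and $(x,\omega)\in O_{x_i}$ for every $i$ with $\|x-x_i\|\le r_{x_i}$. This set is open and contains $S$.

The new law selects the first ball containing $x(0)$, applies $u_{x_i}$, and continues with the law for $O'_{x_i}$. If no ball contains $x(0)$, it applies zero. It uses finitely many input values, and it has the required property with $\eta=\min_i\eta_{x_i}$. ∎

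*Proof of Lemma 5*

Replace $u$ by $u-K_\theta x$ and change the state coordinates so that $Ax=(x_2,\dots,x_n,0)$ and $b=e_n$. This transformation acts linearly and invertibly on modes and preserves deadbeat errors. It therefore changes only the constants. We also shrink $r$ so that all modes within distance $r$ of $\theta$ are controllable.

In these coordinates $K_\theta=0$ and $\psi_\theta=e_1$. A trajectory of $\theta$ has the form
$$x(k)=(y_k,\dots,y_{k+n-1}),\qquad z(k)=(y_k,\dots,y_{k+n}).$$
Put $y:=(y_0,\dots,y_{2n})$, and choose a unit vector $\beta\in\mathbb R^{n+1}$ orthogonal to $z(0),\dots,z(n-1)$. For $\alpha\in\mathbb R^n$, the mode $\theta+\alpha\beta^\top$ lies in $\mathcal A$. Define
$$G_{y,\beta}(\alpha):=G(\theta+\alpha\beta^\top),\qquad \|\alpha\|\le r .$$
This function is smooth in all its arguments and linear in $y$. Also $G_{y,\beta}(0)=(y_\tau,\dots,y_{2n})$, which consists of the first $j$ entries of $x(\tau)$.

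After dividing $y$ by its norm, which is at least $\|x(0)\|$, the pair $(y,\beta)$ belongs to the compact set
$$\mathcal Y:=\big\{\|y\|=\|\beta\|=1,\ \ |y_n|\ge c_0\|(y_0,\dots,y_{n-1})\|,\ \ \beta^\top z(k)=0\text{ for }k\in[0,n-1]\big\}.$$

*Claim. If $(y,\beta)\in\mathcal Y$ and $G_{y,\beta}(0)=0$, then the derivative of $G_{y,\beta}$ at $0$ has rank $j$.*

Extend $y$ by zeros, so that $y_k=0$ for all $k\ge\tau$, and define all $z(k)$ from this sequence. Let $l$ be the last index with $y_l\ne0$. The inequality in the definition of $\mathcal Y$ gives $l\ge n$.

The vectors $z(l-n),\dots,z(l)$ form an anti-triangular matrix with $y_l$ on the antidiagonal, so they are a basis. Hence there is a first index $k^*$ with $\beta^\top z(k^*)\ne0$, and $n\le k^*\le\tau-1$.

For $t\in[\tau-n,n]$ we have $A^{n-1}\theta z(t)=0$. The variation of $\psi_\theta$ therefore does not contribute when we differentiate (1). The product rule gives
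$$\ell_{\theta+\alpha\beta^\top}(z(t))=\sum_{i=0}^{n-1}\big(e_1^\top A^{n-1-i}\alpha\big)\,\beta^\top z(t+i)+O(\|\alpha\|^2),$$
where $e_1^\top A^{n-1-i}\alpha=\alpha_{n-i}$.

Up to the order of its columns, the derivative is thus the matrix with entries $\beta^\top z(t+i)$, where $t\in[\tau-n,n]$ and $i\in[0,n-1]$. The first nonzero entry of row $t$ is in column $k^*-t\in[0,n-1]$. These columns are distinct, which proves the claim.

(a) Let $\mathcal U$ be the set of $(y,\beta)\in\mathcal Y$ for which $G_{y,\beta}$ has a zero with $\|\alpha\|<r$ and derivative of rank $j$. It is open in $\mathcal Y$ by the implicit function theorem. By the claim, $G_{y,\beta}(0)$ does not vanish on the compact set $\mathcal Y\setminus\mathcal U$. Its norm there is at least some $c>0$.

If $\|x(\tau)\|<c\|x(0)\|$, the normalized pair satisfies $\|G_{y,\beta}(0)\|<c$ and so lies in $\mathcal U$. The corresponding mode $\theta+\alpha\beta^\top$ is a regular zero.

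(b) Take $\tau=2n$, so that $j=1$. By the claim, the continuous function $\max_{\|\alpha\|\le r}|G_{y,\beta}(\alpha)|$ is positive on $\mathcal Y$. It is therefore at least some $c_1>0$. Hence some $\theta'=\theta+\alpha\beta^\top$ with $\|\alpha\|\le r$ satisfies $|\ell_{\theta'}(z(n))|\ge c_1\|x(0)\|$.

The closed loop under $\theta'$ has the same $z(n)$. By (2), its state satisfies $\|\psi_{\theta'}\|\,\|x(2n)\|\ge c_1\|x(0)\|$. Since $\psi_{\theta'}$ is bounded on the ball, (b) follows. ∎

## References

[1] T. Alves Lima, M. Della Rossa, and A. Girard. Feedback stabilization of switched systems: Memory is not needed. arXiv:2605.19709, 2026.

[2] X. Chen and E. Hazan. Black-box control for linear dynamical systems. In *Conference on Learning Theory*, pages 1114–1143, 2021.

[3] D. Cheng, L. Guo, Y. Lin, and Y. Wang. Stabilization of switched linear systems. *IEEE Transactions on Automatic Control*, 50(5):661–666, 2005.

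[4] C. De Persis and P. Tesi. Formulas for data-driven control: Stabilization, optimality, and robustness. *IEEE Transactions on Automatic Control*, 65(3):909–924, 2020.

[5] J. Eising, S. Liu, S. Martínez, and J. Cortés. Data-driven mode detection and stabilization of unknown switched linear systems. arXiv:2303.11489, 2023.

[6] D. Gramlich and C. Ebenbauer. Fast identification and stabilization of unknown linear systems. arXiv:2208.10392, 2022.

[7] J. Heintz and C.-P. Schnorr. Testing polynomials which are easy to compute. In *ACM Symposium on Theory of Computing*, pages 262–272, 1980.

[8] M. Heymann. Comments on "On pole assignment in multi-input controllable linear systems". *IEEE Transactions on Automatic Control*, 13(6):748–749, 1968.

[9] T. Kailath. *Linear Systems*. Prentice-Hall, 1980.

[10] W. Liu, Y. Li, J. Sun, G. Wang, and J. Chen. Robust control of unknown switched linear systems from noisy data. arXiv:2311.11300, 2023.

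[11] B. Mårtensson. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. *Systems & Control Letters*, 6(2):87–91, 1985.

[12] F. Picchiotti, T. Alves Lima, and A. Girard. Fixed-time and arbitrarily fast exponential stabilization of discrete-time switched linear systems. arXiv:2604.26455, 2026.

[13] M. Rotulo, C. De Persis, and P. Tesi. Online learning of data-driven controllers for unknown switched linear systems. *Automatica*, 145:110519, 2022. arXiv:2105.11523.

[14] E. D. Sontag. Shattering all sets of $k$ points in "general position" requires $(k-1)/2$ parameters. *Neural Computation*, 9(2):337–348, 1997.

[15] H. J. van Waarde. Beyond persistent excitation: Online experiment design for data-driven modeling and control. *IEEE Control Systems Letters*, 6:319–324, 2022.

[16] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor. A note on persistency of excitation. *Systems & Control Letters*, 54(4):325–329, 2005.

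[17] F. Xue and L. Guo. Necessary and sufficient conditions for adaptive stabilizability of jump linear systems. *Communications in Information and Systems*, 1(2):205–224, 2001.

[18] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
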